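\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\biboptions{authoryear,round}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ep}{\varepsilon}
\newcommand{\mFDR}{\mathrm{mFDR}}

\begin{document}
\begin{frontmatter}
\title{The Exact Price of a Single Ranking in Multiple Testing with Severity-Weighted Type II Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When type II errors are weighted by severity and the ordinary marginal false discovery rate (mFDR) is controlled, the best ordering of the hypotheses can change with the level. This paper finds the exact worst-case increase in level needed to use one ordering throughout. For any known model, with arbitrary dependence and finite mean severity, there is one randomized ranking that, for every $\alpha$, can be cut to match the smallest expected weighted type II error attainable at mFDR level $\alpha$, while its mFDR odds are at most $(2+\sqrt5)/4\approx1.059$ times $\alpha/(1-\alpha)$. This constant cannot be lowered, even for two levels, squared severity and independent normal observations with a three-valued covariate. In the same family of models, fixed cut-offs for the local fdr or the generalized local fdr can need an mFDR arbitrarily close to one to reach the benchmark.
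\end{abstract}

\begin{keyword}
Compound decision theory \sep Generalized local fdr \sep Marginal false discovery rate \sep Nested rejection regions \sep Oracle procedure \sep Severity function
\end{keyword}
\end{frontmatter}

\section{Introduction}

An investigator who screens thousands of hypotheses usually wants them placed in one order. The list can then be cut wherever the tolerance for false discoveries dictates, and a finding reported at a strict level is never withdrawn at a more lenient one. The investigator also wants the false discovery rate to keep its usual meaning, and would rather miss a weak signal than a strong one. These three wishes conflict. This paper measures the conflict.

We first recall the setting of \citet{He}. The data $\X$ have distribution $f(\mathbf x\mid\boldsymbol\mu)$, the hypotheses are $H_i:\mu_i=0$, $i=1,\ldots,m$, and $\theta_i$ indicates that $H_i$ is false. The joint law of $(\X,\boldsymbol\mu,\boldsymbol\theta)$ is known, and no independence is assumed. Missing the $i$th signal costs $s(\mu_i)\ge0$, where $E[\theta_is(\mu_i)]<\infty$. For a rule $\delta$ that rejects $H_i$ with probability $\delta_i(\X)$, put
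\[
F(\delta)=E\sum_i(1-\theta_i)\delta_i,\quad
T(\delta)=E\sum_i\theta_i\delta_i,\quad
S(\delta)=E\sum_i\theta_is(\mu_i)\delta_i .
\]
Its marginal false discovery rate (with $0/0=0$) and its expected weighted type II error are
\[
\mFDR(\delta)=\frac{F(\delta)}{F(\delta)+T(\delta)},\qquad
\beta(\delta)=E\sum_i\theta_is(\mu_i)-S(\delta).
\]
For $s\equiv1$, \citet{SC} obtained an optimal rule by thresholding the local fdr, $fdr_i=P(\theta_i=0\mid\X)$. For general $s$, \citet{He} introduced the generalized local fdr
\[
Glfdr_i=\frac{fdr_i}{fdr_i+E[\theta_is(\mu_i)\mid\X]} .
\]
They proved that thresholding it is optimal when the weighted rate $\mFDR^*=F/(F+S)$ is controlled, and they used $\beta$ to compare its ranking with that of the local fdr.

Their theorem keeps one ranking for all levels, but it does so by changing the error rate. Under $\mFDR^*$, a few strong discoveries can pay for many false ones. If the ordinary rate is retained, the benchmark becomes
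\begin{equation}\label{bench}
\beta_{OR}(\alpha)=\min\{\beta(\delta):\mFDR(\delta)\le\alpha\}.
\end{equation}
\citet{Basu} solved the corresponding problem with prespecified weights. Their ordering depends on $\alpha$, and they pointed out that no ranking is optimal at all levels. The theorem of \citet{He} therefore has no exact analogue for the ordinary mFDR. The question is how close one can come.

The answer is given by the constant
\[
c=\frac{2+\sqrt5}{4}=1.0590\ldots .
\]
In every model there is one randomized ranking that attains (\ref{bench}) for all $\alpha$ with mFDR at most $c\alpha/\{1+(c-1)\alpha\}$. For example, it matches the best rule of level $0.05$ with an mFDR below $0.053$. No smaller constant works in all models. Fixed cut-offs for $fdr_i$ or $Glfdr_i$ admit no finite constant.

Section \ref{sec:opt} proves that the ranking exists. Section \ref{sec:ex} contains the two examples behind the lower bounds, and Section \ref{sec:con} discusses related work and limitations.

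\section{Optimal Rankings}\label{sec:opt}

Throughout, $\ep=c-1$, so that $c\ep=1/16$, and $1/0=\infty$. We measure levels by their odds $\gamma=\alpha/(1-\alpha)$. Thus $\mFDR(\delta)\le\alpha$ means $F(\delta)\le\gamma T(\delta)$.

\subsection{The ranking procedure}

\begin{theorem}\label{main}
Suppose $E[\theta_is(\mu_i)]<\infty$ for each $i$, and let $U$ be an independent uniform variable. There are scores $\Lambda_i(\X,U)\in[0,1]$, depending on the model and on $s$, such that for every $\alpha\in(0,1)$ the rule $\delta^\alpha$ that rejects $H_i$ when $\Lambda_i\le\alpha$ satisfies
\[
\beta(\delta^\alpha)\le\beta_{OR}(\alpha)
\qquad\text{and}\qquad
\mFDR(\delta^\alpha)\le\frac{c\alpha}{1+\ep\alpha}<1.06\,\alpha .
\]
\end{theorem}

The theorem follows by duality from a finite inequality, which we now set up. A \emph{line} is a function $L(y)=a_L-b_Ly$ with $a_L,b_L\ge0$. It represents the cost $F-yT$ of a group of rejections per unit of $S$. A line is \emph{steeper} than another if its $b_L$ is larger, and $r_L=b_L/a_L$ when $a_L>0$. For $b\ge0$ let
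\[
\sigma(b)=\frac{\ep(1+b)}{c+\ep b},\qquad
\Phi(b)=\min\{Kb,\sigma(b)\},\qquad
K=\tfrac49\,\sigma(\tfrac94)=0.07152\ldots .
\]
The function $\sigma$ is increasing, concave and less than one, and $\sigma(b)/(1+b)$ is decreasing. Also $\Phi(b)=Kb$ exactly when $b\le9/4$. For $r\ge0$ and $0<y<1/r$ put
\[
\sigma_r(y)=y\,\sigma\Big(\frac{ry}{1-ry}\Big)=\frac{\ep y}{c-ry},\qquad
\Phi_r(y)=y\,\Phi\Big(\frac{ry}{1-ry}\Big).
\]
If $L(y)>0$ and $r=r_L$, then $ry/(1-ry)=a_L/L(y)-1$ and
\begin{equation}\label{slack}
y-\frac{y/c}{L(y/c)}\,L(y)=\sigma_r(y).
\end{equation}

A \emph{configuration} with $n$ stages and parameter $r\ge0$ consists of
\begin{itemize}
\item levels $0<\gamma_1<\cdots<\gamma_n$, with $y_k=c\gamma_k<1/r$;
\item finitely many \emph{atoms} $(L,W,\Pi)$, where $L$ is a line with $b_L\ge ra_L$, $W>0$ is a mass, and $\Pi\subset\{1,\ldots,n\}$ lists the stages at which the atom is used;
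\item \emph{capacities} $0\le\kappa_1\le\cdots\le\kappa_n$ such that, for each $k$,
\begin{equation}\label{budget}
\sum_{\text{atoms}:\,k\in\Pi}WL(\gamma_k)\le\kappa_k\gamma_k;
\end{equation}
\item an affine function $R$ with $R\le\kappa_1\Phi_r$ on $[y_1,1/r)$.
\end{itemize}
Write $S_k$ for the total mass used at stage $k$. Given multipliers $\eta_k,\nu_k\ge0$, let
\[
H_j(L)=\sum_{k=j}^n\{\eta_k-\nu_kL(y_k)\},\qquad H(L)=\max_{1\le j\le n+1}H_j(L),
\]
and let $\mathcal E(L)$ be the set of maximizing $j$. Here $H_j(L)$ is the gain from rejecting a group at stage $j$ and keeping it afterwards, and $H_{n+1}=0$.

\begin{proposition}\label{prop}
For every configuration and all multipliers,
\[
J:=\sum_{k=1}^n\big[\eta_kS_k-\nu_k\{\kappa_ky_k-R(y_k)\}\big]-\sum_{\text{atoms}}WH(L)\le0 .
\]
\end{proposition}

The theorem needs only $r=0$ and $R=0$. The function $R$ carries the cost of earlier rejections through the induction. We will repeatedly convert a line $D$ into capacity by means of the following fact:
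\begin{equation}\label{cap}
\kappa_k^D=\frac{\{-D(\gamma_k)\}_+}{\gamma_k}\ \text{ is non-decreasing in $k$,}\quad\text{and}\quad \kappa_k^Dy_k\le\{-D(y_k)\}_+ .
\end{equation}

\textbf{Proof of Theorem \ref{main}.}
Regard a rule as a $[0,1]$-valued function of $\omega=(i,\mathbf x)$, under the product of counting measure and the law of $\X$. Then $F$, $T$ and $S$ are its integrals against $f=fdr_i$, $t=1-fdr_i$ and $v=E[\theta_is(\mu_i)\mid\X]$. The rules form a weak$^*$ compact convex set on which these integrals are continuous. In particular, (\ref{bench}) is attained.

Fix $\gamma_1<\cdots<\gamma_n$ and rules $\psi_k$ attaining (\ref{bench}) at these odds. Given multipliers, let $j(\omega)$ be the smallest maximizer of
$\sum_{k\ge j}\{\eta_kv-\nu_k(f-y_kt)\}$ over $1\le j\le n+1$. The rules $\delta_k=I\{j(\omega)\le k\}$ are nested.

Partition the pairs $(\omega,u)$, $0<u<1$, according to $j(\omega)$ and $\Pi=\{k:\psi_k(\omega)\ge u\}$. Let $\bar f,\bar t,\bar v$ be the integrals of $f,t,v$ over one part, and let $D(y)=\bar f-\bar ty$. If $\bar v>0$, form the atom $(D/\bar v,\bar v,\Pi)$. If $\bar v=0$, add $\kappa_k^D$ to the capacities, which start at zero. Since $F(\psi_k)\le\gamma_kT(\psi_k)$, this is a configuration with $r=0$, $R=0$ and $S_k=S(\psi_k)$. The maximizer $j(\omega)$ is constant on each part, so (\ref{cap}) and Proposition \ref{prop} give
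\begin{align*}
\sum_k\big[\eta_kS(\delta_k)+\nu_k\{y_kT(\delta_k)-F(\delta_k)\}\big]
&\ge\sum WH(L)+\sum_k\nu_k\kappa_ky_k\\
&\ge\sum_k\eta_kS(\psi_k).
\end{align*}
As $\delta_1\le\cdots\le\delta_n$ vary, the vectors with coordinates $S(\delta_k)-S(\psi_k)$ and $y_kT(\delta_k)-F(\delta_k)$ form a compact convex set. We have shown that it cannot be strictly separated from the non-negative orthant. It therefore meets the orthant.

By compactness, there is a nested family $\delta_\gamma$, indexed by the positive rationals, such that $F(\delta_\gamma)\le c\gamma T(\delta_\gamma)$ and $\beta(\delta_\gamma)\le\beta_{OR}\{\gamma/(1+\gamma)\}$. After a change on a null set it is nested everywhere. For real $\gamma>0$ let $\bar\delta_\gamma$ be the infimum of $\delta_{\gamma'}$ over rational $\gamma'>\gamma$. By dominated convergence and the monotonicity of $\beta_{OR}$, this right-continuous family satisfies the same two inequalities. Take
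\[
\Lambda_i=\inf\{\alpha\in(0,1):\bar\delta_{\alpha/(1-\alpha)}(i,\X)\ge U\},
\]
with $\Lambda_i=1$ if the set is empty. \qed

\begin{remark}\rm
Cutting the ranking at $\alpha'=\alpha/(c-\ep\alpha)$ controls the mFDR at $\alpha$ itself and matches the best rule of level $\alpha'>0.944\,\alpha$. The proof uses only that $f,t,v$ are non-negative and integrable. It therefore also applies to the weighted error rate and weighted power of \citet{Basu}.
\end{remark}

\subsection{Two lemmas}

The proof of Proposition \ref{prop} rests on two lemmas. The value of $c$ is forced by the first, which holds with equality at a point with $b_0=0$.

\begin{lemma}\label{num}
Let $0\le b_0\le b_1$, $0<\tau<1$, $d>0$ and $b_1d<1$, and put $b_2=b_1(1+d)/(1-b_1d)$. Then
\begin{equation}\label{three}
(\tau+d)\Phi(b_0)+d(1-\tau)\Big\{\frac{1+b_1\tau}{c+b_0(\ep+\tau)}-1\Big\}\le\tau(1+d)\sigma(b_2).
\end{equation}
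\end{lemma}

\textbf{Proof.}
The left side is convex in $b_0$ on $[0,\min(b_1,9/4)]$, so three cases suffice.

\emph{Case 1: $b_0=b_1$.} Put $r=b_0/(1+b_0)$. The second term is $-d\,\sigma_r(1-\tau)$, the right side is $\tau\sigma_r(1+d)$, and $\Phi(b_0)\le\sigma_r(1)$. The claim follows from the convexity of $\sigma_r$.

\emph{Case 2: $b_0=0$.} Write $b=b_1$, $r=b/(1+b)$ and $y=1+d<1/r$. The left side is $\tau d(1-\tau)(b-\ep/\tau)/c$. This is negative if $b\le\ep$, and is always at most $\tau d(\sqrt b-\sqrt\ep)^2/c$. The right side is $\tau\ep y/(c-ry)$. It is thus enough to show, for $b>\ep$, that
\[
(\sqrt b-\sqrt\ep)^2\,(c+r-ry-c/y)\le c\ep .
\]
If $b\ge1/\ep$, the second factor increases on $y\le1/r$ to the value $\ep/(1+b)$, and the inequality holds. Otherwise bound that factor by $(\sqrt c-\sqrt r)^2$ and put $x=\sqrt{\ep/b}\in(\ep,1)$. We then need $\sqrt c\,(1-2x)\le(1-x)\sqrt r$, where $r=\ep/(\ep+x^2)$. This is clear for $x\ge1/2$. For $\ep<x<1/2$ it follows from the identity
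\begin{multline*}
c(1-2x)^2(\ep+x^2)-\ep(1-x)^2\\
=4c\Big(x-\frac{3-\sqrt5}{4}\Big)^2\Big(x^2-\frac{\sqrt5-1}{2}\,x+\frac{5\sqrt5-11}{8}\Big),
\end{multline*}
whose last factor is negative at both $\ep$ and $1/2$.

\emph{Case 3: $b_0\ge9/4$.} Put $r=b_0/(1+b_0)$, $k=c+\ep b_0$, $\bar\sigma=\sigma(b_0)=1-1/k$, $\Delta=b_1-b_0$ and $x=b_1d$. The second term in (\ref{three}) is at most $d\{-\sigma_r(1-\tau)+\tau\Delta/k\}$. By convexity, $\sigma_r(1-\tau)\ge\bar\sigma-\tau\bar\sigma(1+b_0/k)$. So it is enough that
\[
d(\Delta+b_0\bar\sigma)\le(1+d)\,k\{\sigma(b_2)-\bar\sigma\}
=(1+d)\,\frac{\ep\{\Delta+(1+b_0)x\}}{k+\ep\Delta-x}.
\]
After multiplication by $b_1(k+\ep\Delta-x)$, this reads
\[
\ep(1-x)\Delta^2+\{\ep b_0(1-\bar\sigma x)-(1-\ep)x+x^2\}\Delta+c\bar\sigma(1+b_0)x^2\ge0 .
\]
For $b_0\ge9/4$ we have $\ep b_0(1-\bar\sigma x)\ge\ep b_0/k>0.111$ and $2\{c\ep\bar\sigma(1+b_0)\}^{1/2}>0.36$. By the arithmetic-geometric mean inequality, it remains to check that
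\[
0.111-(1-\ep)x+x^2+0.36\,x\sqrt{1-x}\ge0 .
\]
For $x\le1/2$, the bound $\sqrt{1-x}\ge1-0.6x$ makes the left side at least $0.111-0.581x+0.784x^2$, which has no real root. For $x\ge1/2$, the bound $\sqrt{1-x}\ge1.4(1-x)$ makes it at least $0.111+\ep/2-0.496/4>0$. \qed

\begin{lemma}\label{step}
Let $P$ be a line with $a_P>0$ and $r_P=r$, let $y_1>0$, and let $R$ be affine with $R\le\Phi_r$ on $[y_1,1/r)$. Let $B$ be a steeper line that meets $P$ at $\chi\in[y_1,1/r)$, and put $V(\gamma)=\gamma/\min\{P(\gamma),B(\gamma)\}$. There is $u\ge0$ such that the affine function
\[
G(y,e)=R(y)+u\{P(y)-e\}
\]
has the following properties for all $y\ge y_1$.
\begin{itemize}
\item[(i)] If a line $A$ has $r_A\ge r$, $a_A\le a_B$, $A(\chi)\ge P(\chi)$ and $A(y)>0$, then $G(y,A(y))\le(a_B/a_A)\,\Phi_{r_A}(y)$.
\item[(ii)] If $B(y)>0$, then $G(y,B(y))+V(y/c)B(y)\le y$.
\end{itemize}
\end{lemma}

\textbf{Proof.}
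For $y_1\le z<\chi$ put
\[
u_z=V(z/c)-\frac{\sigma_r(z)-R(z)}{B(z)-P(z)},
\]
and let $u=\max(0,\sup_zu_z)$. Then $u\le V(\chi/c)$. If $y\le c\chi$ and $B(y)>0$, equation (\ref{slack}) gives
\begin{multline}\label{id}
G(y,B(y))+V(y/c)B(y)\\
=y-\{\sigma_r(y)-R(y)\}+\{V(y/c)-u\}\{B(y)-P(y)\}.
\end{multline}
This proves (ii) for $y<\chi$ and for $\chi\le y\le c\chi$. For $y>c\chi$, (ii) follows from (\ref{slack}) and (i) with $A=B$.

To prove (i), write $e=A(y)$. If $u=0$ or $e\ge P(y)$, then $G(y,e)\le R(y)\le\Phi_{r_A}(y)$. Otherwise it suffices to prove (i) with $u$ replaced by an arbitrary $u_z$. In this case $y>\chi$, because $A/P$ is non-increasing. Also $e\ge B(y)$, because $A-B$ is non-positive at $0$ and non-negative at $\chi$. All statements are unchanged by rescaling the two coordinate axes.

Let $B'$ be the line through $(z,B(z))$ and $(y,e)$. Then $a_{B'}\le a_B$, and $B'$ crosses $P$ between $z$ and $y$. Rescale so that this crossing is at $(1,1)$. Write $z=1-\tau$, $y=1+d$, $b_0=b_P$ and $b_1=b_{B'}$. Along $B'$, the function $G$ is at most $\Phi(b_0)$ at $1$. By (\ref{id}) it equals $z-V(z/c)B'(z)$ at $z$, where $V(z/c)=(1-\tau)/\{c+b_0(\ep+\tau)\}$. Linear extrapolation and Lemma \ref{num} give
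\[
G(y,e)\le y\,\sigma(a_{B'}/e-1)\le y\,\sigma(a_B/e-1)\le(a_B/a_A)\,y\,\sigma(a_A/e-1).
\]
This proves (i) unless $a_A/e-1<9/4$, which we now assume.

Rescale again, so that $\chi=1=P(\chi)$. Write $z=1-\tau$, $y=1+d$, $e=1-bd$, $b_0=b_P$ and $\Delta=b_B-b_0$. Then $b_0<\min(b,9/4)$ and $1+b\le a_A\le a_B$. Hence
\[
\frac{a_B}{a_A}\Phi_{r_A}(y)\ge\frac{Ka_By^2b}{e(1+b)},\qquad
R(y)\le\frac{Ky^2b_0}{P(y)}\le\frac{Ka_By^2b_0}{e(1+b)} .
\]
Moreover $P(y)-e=(b-b_0)d$, and $y=e+(1+b)d$ gives $y^2\ge4e(1+b)d$. So it suffices to show that $u_z\le4Ka_B$.

Put $\lambda=4b_0/9$ and $\Delta'=\Delta/(1-\lambda)$. The concavity of $\sigma$ gives $\sigma_r(z)-R(z)\ge z(1-\lambda)\ep/c$. Since $V(z/c)\le z/(c+\ep b_0)$,
\[
u_z\le V(z/c)\Big(1-\frac{\ep}{\Delta'\tau}\Big)\le\frac{(1-\sqrt{\ep/\Delta'})_+^2}{c+9\ep\lambda/4}.
\]
We compare this with $4Ka_B=4K\{1+9\lambda/4+(1-\lambda)\Delta'\}$. For fixed $\Delta'$ the bound is convex in $\lambda$, so only $\lambda=0$ and $\lambda=1$ need checking. At $\lambda=1$ it is below $0.84<13K$. At $\lambda=0$, write $\Delta'=x^2$. Since $4cK>0.55^2$, the comparison follows from
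\[
\frac{\sqrt\ep}{x}+0.55\sqrt{1+x^2}\ge\frac{\sqrt\ep}{x}+0.33x+0.44\ge2(0.33\sqrt\ep)^{1/2}+0.44>1 .
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop}}

Suppose the proposition fails. Let $n\ge1$ be the smallest number of stages for which it fails, over all $r$. A \emph{counterexample} will mean an $n$-stage configuration together with multipliers for which $J>0$. Steps 1--5 produce a counterexample of a special form. Step 6 splits it into shorter configurations, and Step 7 reaches a contradiction.

\emph{Step 1: in any counterexample all $2n$ multipliers are positive.}
In each case below we delete a stage without decreasing $J$.

If $\nu_n=0$, deleting stage $n$ lowers every $H(L)$ by $\eta_n$, and $S_n\le\sum W$. If $\nu_k=0$ with $k<n$, we may assume $S_{k+1}\ge S_k$, because the atoms used at stage $k$ also satisfy (\ref{budget}) at stage $k+1$. Delete stage $k$ and add $\eta_k$ to $\eta_{k+1}$. If $\eta_1=0$, delete stage 1 and use $R(y_1)\le\kappa_1y_1$.

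If $\eta_k=0$ with $k>1$, delete stage $k$ and add $\nu_k(1-ry_k)/(1-ry_{k-1})$ to $\nu_{k-1}$. No $H(L)$ increases, since $L(y)/(1-ry)$ is non-increasing. The first sum in $J$ does not decrease, since $\{\kappa_{k-1}y-R(y)\}/(1-ry)$ is non-decreasing. The latter holds because the numerator is affine and non-negative on all of $[y_1,1/r)$.

\emph{Step 2: any counterexample has at least $n$ distinct lines.}
For positive multipliers, the points
\[
z_j=\sum_{k\ge j}\nu_k(1,y_k),\qquad j=1,\ldots,n+1,
\]
are the vertices, in order, of a convex polygon (a segment if $n=1$). For distinct lines $L$ and $L'$, the difference $H_j(L)-H_j(L')$ is a non-zero linear function of $z_j$. It is at least $H(L)-H(L')$ on $\mathcal E(L)$ and at most this number on $\mathcal E(L')$. The polygons spanned by the sets $\mathcal E(L)$ therefore have disjoint interiors. Counting triangles, we get for any collection of distinct lines
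\begin{equation}\label{tri}
\sum_L(|\mathcal E(L)|-2)_+\le n-1 .
\end{equation}

Now take a counterexample with $q$ distinct lines and fix $j_L\in\mathcal E(L)$ for each. On the polyhedral cone of multipliers for which every $j_L$ remains a maximizer, $J$ is linear. So $J>0$ on some extreme ray. By Step 1 all coordinates of that ray are positive, and hence at least $2n-1$ equations $H_j(L)=H_{j_L}(L)$, $j\ne j_L$, hold on it. By (\ref{tri}) there are at most $q+n-1$ such equations. Thus $q\ge n$.

We also record a crossing property:
\begin{equation}\label{cross}
\begin{gathered}
\text{if $L\ne L'$, $k\in\mathcal E(L)$, $i,j\in\mathcal E(L')$ and $i<k<j$,}\\
\text{then $L$ is steeper than $L'$ and meets it in $[y_i,y_{j-1}]$.}
\end{gathered}
\end{equation}
Indeed, the sum of $\nu_l(L'-L)(y_l)$ is non-positive over $i\le l<k$ and non-negative over $k\le l<j$.

\emph{Step 3: the base line.}
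From now on fix the levels and multipliers of one counterexample. No line $L_0(y)=a(1-ry)$ with $a>0$ has a maximizer $j\in\{2,\ldots,n\}$. To see this, suppose it has, and let $H^-$ and $H^+$ be the analogues of $H$ for the stages $k<j$ and $k\ge j$. Let $L$ be the line of an atom. If $H^-(L)>0$, then $L(y_k)<L_0(y_k)$ for some $k<j$, because $H^-(L_0)=0$. As $L/L_0$ is non-increasing, the same holds for all $k\ge j$, which gives $H^+(L)=H_j(L)$. So $H(L)\ge H^-(L)+H^+(L)$, and this is obvious if $H^-(L)=0$. Then $J$ is at most the sum of its values for two shorter configurations, a contradiction.

Let $P(y)=a(1-ry)$, with $a>0$ chosen so that $H_1(P)=0$. It follows that $\mathcal E(P)=\{1,n+1\}$ and $H(P)=0$.

\emph{Step 4: reduction to $n$ atoms.}
Take an atom $(L,W,\Pi)$ and $j\in\mathcal E(L)$. The lines with $b\ge ra$ that have $j$ as a maximizer form a pointed polyhedron in the $(a,b)$ plane, and $H$ is affine on it. Write $L=\sum_l\lambda_lL_l+D$, a convex combination of its vertices plus a recession direction. Then $j$ also maximizes $-\sum_{k\ge j}\nu_kD(y_k)$, so
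\[
H(L)=\sum_l\lambda_lH(L_l)+\sum_k\nu_k\{-D(y_k)\}_+ .
\]
Replace the atom by the atoms $(L_l,\lambda_lW,\Pi)$ and add $W\kappa_k^D$ to the capacities. This preserves (\ref{budget}), and by (\ref{cap}) it does not decrease $J$.

Every line with $a_L=0$ has $\mathcal E(L)=\{1\}$. By Step 3, a vertex is therefore the zero line, the line $P$, or a line with $|\mathcal E(L)|\ge3$. We call the last kind \emph{facets}. By (\ref{tri}) there are at most $n-1$ of them. Atoms on the zero line can be deleted. Since $H(P)=0$ and $P(\gamma_k)>0$, we can also arrange the following without decreasing $J$: a facet $L$ is used at stage $k$ only if $L(\gamma_k)<P(\gamma_k)$; each atom on $P$ is used at one stage only; and (\ref{budget}) holds with equality. By (\ref{cross}), no facet is then used at stage 1.

Write $R=\kappa_1R_0$ with $R_0\le\Phi_r$, first replacing $R$ by $0$ if $\kappa_1=0$. Treat the masses, $\kappa_1$, and the increments $\kappa_k-\kappa_{k-1}$ as non-negative variables. They satisfy the $n$ homogeneous equations (\ref{budget}), and $J$ is linear in them. So $J>0$ at a solution with at most $n+1$ non-zero variables. Here $\kappa_1>0$, since otherwise $S_1=0$ and we could set $\eta_1=0$, contrary to Step 1. By Step 2, the remaining $n$ variables are masses on distinct lines.

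After scaling, we have a counterexample with $\kappa_k\equiv1$. It has one atom on $P$, used only at stage 1, and one atom $(L,W_L,\Pi_L)$ on each of $n-1$ facets. If $n=1$, then (\ref{slack}) gives $J=\nu_1\{R(y_1)-\sigma_r(y_1)\}\le0$. Hence $n\ge2$.

\emph{Step 5: the arrangement of the facets.}
By (\ref{tri}), the sets $\mathcal E(L)$ of the facets triangulate the polygon. The triangles at vertex 1 are $\{1,j_i,j_{i+1}\}$, where $2=j_1<\cdots<j_{p+1}=n+1$. Call their lines $A_i$, with coefficients $a_i$ and $r_i$, and put $\mathcal B_i=\{j_i,\ldots,j_{i+1}-1\}$. \emph{Class} $i$ consists of $A_i$ and the facets with $\mathcal E(L)\subset[j_i,j_{i+1}]$. By (\ref{cross}), $A_i$ is steeper than $P$ and meets it at some $\chi_i\in[y_1,y_n]$. We need four facts.
\begin{itemize}
\item[(a)] The sum of $\eta_k-\nu_kA_i(y_k)$ is zero over each of $\{1,\ldots,j_i-1\}$ and $\mathcal B_i$, and is non-positive over any final segment of either. In particular, $A_i(y_k)>0$ for $k<j_{i+1}$.
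\item[(b)] If $L$ has class $h$, then $a_L\ge a_h$, $r_L\ge r_h$, and $L\ge A_h$ on $[0,y_{j_h}]$.
\item[(c)] The sequences $a_h$ and $r_h$ decrease, $\chi_h$ increases, and $A_h\le A_{h+1}$ on $[\chi_h,\infty)$. Hence $\min(P,A_h)\le A_i$ for $h\le i$.
\item[(d)] If $L$ has class $h<i$, then $L(\gamma_k)\le A_i(\gamma_k)$ for $k\in\mathcal B_i$.
\end{itemize}
Fact (a) holds because $1,j_i,j_{i+1}\in\mathcal E(A_i)$, and (b) follows from (\ref{cross}) and (a).

For (c), property (\ref{cross}) shows that $A_h$ is steeper than $A_{h+1}$. By (a), both lines pass through the $\nu$-weighted mean of the points $(y_k,\eta_k/\nu_k)$, $k<j_{h+1}$. This mean lies above $P$, since $H_{j_{h+1}}(P)<H_1(P)$. It therefore lies to the left of $\chi_h$, and (c) follows.

For (d), put $j=j_{h+1}$ and $D=L-A_{h+1}$. By (\ref{cross}), $D$ is a decreasing line with its zero in $[y_1,y_{j-1}]$. Suppose $D(\gamma_{j-1})\ge0$. Replace $L$ by $A_{h+1}$ in its atom and add the capacities $W_L\kappa_k^D$, which vanish for $k<j$. This preserves (\ref{budget}). It does not decrease $J$, because
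\[
\sum_k\nu_k\kappa_k^Dy_k\le-\sum_{k\ge j}\nu_kD(y_k)=H_j(L)-H_j(A_{h+1})\le H(L)-H(A_{h+1}).
\]
Only $n-1$ lines remain, contrary to Step 2. Thus $L\le A_{h+1}$ on $[\gamma_{j-1},\infty)$. Applying this also to $A_{h+1},\ldots,A_{i-1}$ proves (d).

\emph{Step 6: dividing the capacity.}
Let $x_L=W_L\max_{k\in\Pi_L}L(\gamma_k)_+/\gamma_k$, with $x_L=0$ if $\Pi_L$ is empty. This is the most capacity that $L$ ever consumes. Put $Q_0=0$, $Q_p=1$, and
\[
Q_h=\min\Big(1,\sum_{\text{class}\le h}x_L\Big)\quad(0<h<p),\qquad q_h=Q_h-Q_{h-1},
\]
\[
\rho_i=\sum_{\text{class}<i}W_La_L(r_L-r_i).
\]
Suppose $L$ has class $h<i$ and is used at a level $\gamma$ with $L(\gamma)>0$. By (b), (c) and $L(\gamma)<P(\gamma)$,
\[
a_h(1-r_L\gamma)\le\min\{L(\gamma),A_h(\gamma)\}\le A_i(\gamma).
\]
Rearranging gives $W_La_L(r_L-r_i)\ge x_L(a_h/a_i-1)$, which is also true when $x_L=0$. Since $q_h\le\sum_{\text{class }h}x_L$ for $h<p$, we obtain
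\begin{equation}\label{credit}
Q_i+\rho_i\ge\sum_{h\le i}q_h\,a_h/a_i .
\end{equation}

Put $V_h(\gamma)=\gamma/\min\{P(\gamma),A_h(\gamma)\}$, and fix $k\in\mathcal B_i$. For $h\ge i$, let $\gamma_kC_h$ be the sum of $W_LL(\gamma_k)$ over the facets of class at most $h$ used at stage $k$. If a facet of class $h>i$ is used, then $0<A_h(\gamma_k)\le L(\gamma_k)<P(\gamma_k)$, so $\gamma_k>\chi_h$. Consequently $C_h\le C_p=1$, and so $C_h\le Q_h$.

Let $g$ be the larger of $i$ and the highest class used at stage $k$, and put $v_h=\gamma_k/A_h(\gamma_k)$. By (c), $v_i\ge\cdots\ge v_g>0$. Summation by parts bounds the mass used from the classes above $i$ by
\begin{equation}\label{abel}
\sum_{h=i+1}^g(C_h-C_{h-1})v_h\le(Q_i-C_i)v_i+\sum_{h>i}q_hV_h(\gamma_k).
\end{equation}

We now build a configuration on the stages $\mathcal B_i$, with parameter $r_i$ and constant capacity $Q_i+\rho_i$. It contains the atoms of class $i$, together with atoms $(A_i,w_k,\{k\})$ whose masses make (\ref{budget}) an equality. For a facet $L$ of class below $i$,
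\begin{equation}\label{conv}
a_L(r_L-r_i)\,y=(a_L/a_i)A_i(y)-L(y).
\end{equation}
With (d), this gives
\[
w_k\ge(Q_i-C_i)v_i+M_i+\sum_{\text{class}<i,\ k\in\Pi_L}W_L\ge0,
\]
where $M_i=\sum_{\text{class}<i}W_L(a_L/a_i-1)$. Let $S_k^{(i)}$ be the mass that the new configuration uses at stage $k$. By (\ref{abel}),
\begin{equation}\label{mass}
S_k\le S_k^{(i)}-M_i+\sum_{h>i}q_hV_h(\gamma_k),\qquad k\in\mathcal B_i .
\end{equation}
At the first stage, $S_1=\gamma_1/P(\gamma_1)=\sum_hq_hV_h(\gamma_1)$.

Let $H^{(i)}$ be the analogue of $H$ for the stages $\mathcal B_i$. Then $H^{(i)}(A_i)=0$. A facet of class $h$ has $H(L)\ge H^{(h)}(L)+H_{j_{h+1}}(L)$. Evaluating the last term on each later $\mathcal B_i$ by (\ref{conv}) and (a), we find
\begin{equation}\label{rent}
\sum_LW_LH(L)\ge\sum_i\Big[\sum_{\text{class }i}W_LH^{(i)}(L)+\sum_{k\in\mathcal B_i}(\rho_i\nu_ky_k-M_i\eta_k)\Big].
\end{equation}

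\emph{Step 7: the contradiction.}
Apply Lemma \ref{step} to $P$, $R$ and $B=A_h$, and call the resulting function $G_h$. Complete the configuration on $\mathcal B_i$ with the affine function
\[
R_i(y)=\sum_{h\le i}q_hG_h(y,A_i(y)).
\]
By Lemma \ref{step}(i), fact (c) and (\ref{credit}), we have $R_i\le(Q_i+\rho_i)\Phi_{r_i}$ on $[y_1,1/r_i)$, as required. This configuration has fewer than $n$ stages, so its value $J_i$ is non-positive.

Substitute (\ref{mass}) and (\ref{rent}) into $J$. The terms in $M_i$ cancel, and $1=Q_i+\sum_{h>i}q_h$. Therefore
\begin{multline}\label{last}
J-\sum_k\nu_kR(y_k)\le\sum_i\Big\{J_i-\sum_{k\in\mathcal B_i}\nu_kR_i(y_k)\Big\}\\
+\sum_hq_h\sum_{k<j_h}\{\eta_kV_h(\gamma_k)-\nu_ky_k\}.
\end{multline}
Write $e_k=\eta_k/\nu_k$. The numbers $V_h(\gamma_k)$, $k<j_h$, are positive and increasing. By (a) and summation by parts, replacing $\eta_k$ by $\nu_kA_h(y_k)$ cannot decrease the last inner sum. Lemma \ref{step}(ii) then bounds that sum by
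\[
-\sum_{k<j_h}\nu_kG_h(y_k,A_h(y_k))=-\sum_{k<j_h}\nu_kG_h(y_k,e_k).
\]
The equality uses (a) and the fact that $G_h$ is affine. For the same reason,
\[
\sum_{k\in\mathcal B_i}\nu_kR_i(y_k)=\sum_{h\le i}q_h\sum_{k\in\mathcal B_i}\nu_kG_h(y_k,e_k).
\]
The right side of (\ref{last}) is thus at most $-\sum_hq_h\sum_{k=1}^n\nu_kG_h(y_k,e_k)$. Since $H_1(P)=0$ and $\sum_hq_h=1$, this equals $-\sum_k\nu_kR(y_k)$. Hence $J\le0$, a contradiction. \qed

\section{Examples Related to the Optimal Ranking}\label{sec:ex}

The first example shows that the constant in Theorem \ref{main} is sharp. The second shows that the two familiar rankings have no such guarantee. Both use $s(\mu)=\mu^2$, any $m\ge1$, and the following family of models.

Take non-negative triples $(f_j,t_j,v_j)$, $j=0,1,2$, and $\zeta>0$. The units are independent and identically distributed, and we observe $X_i=(Z_i,Y_i)$, where
\begin{equation}\label{model}
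\begin{gathered}
P(Z_i=j,\theta_i=0)=(f_j+\zeta)/N,\qquad P(Z_i=j,\theta_i=1)=(t_j+\zeta)/N,\\
\mu_i=\theta_i\,\zeta\Big(\frac{v_j+\zeta}{t_j+\zeta}\Big)^{1/2}\ \text{ when } Z_i=j,\qquad Y_i\mid Z_i,\mu_i\sim N(\mu_i,1),
\end{gathered}
\end{equation}
and $N=\sum_j(f_j+t_j+2\zeta)$. For a rule $\delta$ put
\[
d_j=m^{-1}\sum_iE(\delta_i\mid Z_i=j,\theta_i=0).
\]
As $\zeta\to0$, the non-null laws of $Y_i$ approach $N(0,1)$ in total variation. Hence, uniformly over all rules,
\begin{equation}\label{limit}
\frac Nm\big(F(\delta),\,T(\delta),\,\zeta^{-2}S(\delta)\big)=\sum_jd_j\,(f_j,t_j,v_j)+o(1).
\end{equation}

\subsection{Example 1: the constant cannot be lowered}

\begin{theorem}\label{sharp}
For every $c'<(2+\sqrt5)/4$ there are a model of the form (\ref{model}) and levels $\alpha_1<\alpha_2$ for which no pair of rules $\delta^1\le\delta^2$, randomized or not, satisfies
\[
\beta(\delta^k)\le\beta_{OR}(\alpha_k),\qquad F(\delta^k)\le c'\frac{\alpha_k}{1-\alpha_k}\,T(\delta^k),\qquad k=1,2 .
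\]
\end{theorem}

\textbf{Proof.}
Let $\varphi=(1+\sqrt5)/2$, so that $c=\varphi^3/4$. For $j=0,1,2$ take the triples
\[
(0,1,0),\qquad 2\varphi^{-2}(1,0,1),\qquad 2(\varphi^2,\varphi,1).
\]
Let $\alpha_k$ be the mFDR of the rule that rejects when $Z_i\in\{0,k\}$. As $\zeta\to0$, the odds of these two levels tend to $\gamma_1=2/\varphi^2$ and $\gamma_2=2/\varphi$.

Suppose suitable rules exist along a sequence $\zeta\to0$, and pass to a subsequence on which their $d_j$ converge. Let $u_k$ and $w_k$ be the limits of $d_1v_1$ and $d_2v_2$ for $\delta^k$. Nesting gives $u_1\le u_2$. By (\ref{limit}) and $c'<c$,
\[
u_1+w_1\ge2/\varphi^2,\qquad u_2+w_2\ge2,\qquad u_k+\varphi^2w_k<c\gamma_k(1+\varphi w_k).
\]
Since $c\gamma_1=\varphi/2$ and $c\gamma_2=\varphi^2/2$, the last two inequalities simplify to
\[
u_1+\tfrac12\varphi^2w_1<\tfrac12\varphi,\qquad u_2+\tfrac12w_2<\tfrac12\varphi^2 .
\]
Eliminating $w_1$ and $w_2$ gives $u_1>1/\varphi>u_2$, a contradiction. \qed

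\begin{remark}\rm
The strict level forces some rejections in group 1, where signals are rare but strong, and the lenient level cannot afford to keep them. Multiplying all $f_j$ by a small constant multiplies both limiting odds by that constant and leaves the argument unchanged. So the bound in Theorem \ref{main} cannot be replaced by $c'\alpha$ for any $c'<c$ either.
\end{remark}

\subsection{Example 2: the local fdr and the generalized local fdr}

\begin{theorem}\label{bad}
For any $\alpha,\alpha'\in(0,1)$ there is a model of the form (\ref{model}) with the following property. If $\delta$ rejects when $Glfdr_i$, or when $fdr_i$, is below a fixed cut-off, and $\beta(\delta)\le\beta_{OR}(\alpha)$, then $\mFDR(\delta)>\alpha'$.
\end{theorem}

\textbf{Proof.}
Let $\gamma=\alpha/(1-\alpha)$, choose $M>\gamma$ with $M/(M+4)>\alpha'$, and take the triples
\[
(\gamma,3,0),\qquad(M,0,M),\qquad(M,1,0).
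\]
By (\ref{limit}), a rule with $(d_0,d_1,d_2)=(1,\gamma/M,0)$ has mFDR below $\alpha$ for small $\zeta$. Suppose the claim fails along a sequence $\zeta\to0$, for one of the two statistics. Pass to a subsequence on which the $d_j$ of the offending rules converge. Comparison with the rule just described shows that the limit has $d_1\ge\gamma/M$.

When $Z_i=j$, the odds of $fdr_i$ and of $Glfdr_i$ are
\[
\frac{f_j+\zeta}{t_j+\zeta}\,\ell_i\qquad\text{and}\qquad\frac{f_j+\zeta}{\zeta^2(v_j+\zeta)}\,\ell_i ,
\]
where the likelihood ratio $\ell_i$ tends to one in probability. In the limit, $fdr_i$ ranks group 1 last, so $d_1>0$ forces $d_2=1$. The statistic $Glfdr_i$ ranks group 1 first, so either $d_1=1$ or $d_0=d_2=0$. If $d_1=1$ or $d_2=1$, the limiting mFDR is at least $M/(M+4)$. If $d_0=d_2=0$, it is one. Both exceed $\alpha'$. \qed

\section{Concluding Remarks}\label{sec:con}

Weights on decisions in false discovery rate control go back to \citet{BH}. The work closest to ours is that of \citet{He}, whose ranking is optimal at all levels of the weighted rate, and that of \citet{Basu}, who found the optimal rule at each fixed level and observed that its ranking changes with the level. \citet{GK} gave sufficient conditions for selection regions to be nested in a related problem, and \citet{Gang} proposed $r$-values to turn level-dependent selections into a ranking. We know of no earlier bound on the increase in level that a single ranking needs in order to attain (\ref{bench}). Theorems \ref{main} and \ref{sharp} determine its worst-case value exactly.

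The idea of measuring a nested family against separately optimized solutions comes from incremental optimization; see \citet{Chrobak}, \citet{Lin} and, for knapsack constraints, \citet{Disser}. In a fractional knapsack with a growing budget, nesting is free. The present problem differs because raising the level also lowers the cost of each rejection, at a rate that varies among hypotheses.

Our results concern the marginal rate and the criterion $\beta$. They do not cover the ratio form of the weighted false non-discovery rate. The ranking in Theorem \ref{main} is an oracle and may be randomized, and its existence is proved by duality. For a finite sample space and finitely many levels it solves a linear program, but we have no closed form for it. The lower bounds use a covariate and weak signals. The best constant for identically distributed normal observations without a covariate may be smaller, and we leave it open.

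\end{document}
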